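# Distributed Stochastic Optimization over Imperfectly Known Feasibility Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents that minimize a sum of convex functions over an intersection of convex sets while each of them learns an unknown parameter by stochastic gradient steps. Kannan, Nedić and Shanbhag proved almost sure convergence when the parameter enters the objectives. We ask what happens when it also enters the sets, so that every agent projects onto the set it currently believes in. Let $\alpha_k$ be the computation stepsize and $\gamma_k\propto k^{-a}$ the learning stepsize. (i) If the true sets are transversal, the decisions approach the solution set with no relation between the stepsizes and no interior point. (ii) Otherwise, unless the feasible set is a single point, there is a sharp threshold: convergence can be guaranteed when $\alpha_k/(\gamma_k\log k)$ tends to infinity, but not when it is bounded. If $\alpha_k=O(\gamma_k)$, as the existing theory prescribes, then merely learning a common coordinate frame makes *every feasible point* a cluster point almost surely, whatever the objective and the network. (iii) If the agents also average their beliefs, an error bound for the common-belief problem restores convergence.

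## I. Introduction

Networked optimization problems often contain parameters that must be estimated while the computation is running. An error in an objective reaches the iterates through a gradient, so it is multiplied by a vanishing stepsize. An error in a feasibility set reaches them through a projection, where nothing damps it. Moreover, agents that learn separately may enforce slightly different versions of the same constraint. This paper determines when such errors are harmless.

Consensus schemes with agent-specific projections were introduced in [2]. Coupled learning and optimization by stochastic approximation was developed in [3]. The two were combined in [1], under the assumptions that the sets are known and have a common interior point. Rates for strongly convex unconstrained networks followed in [4]. Misspecified constraints have been treated centrally by multiplier methods, for instance with a linearly convergent learner [5] or with recursively estimated constraint values [6].

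The closest work on projections onto inexact sets is that of De Bernardi and Miglierina [7], who study two sets and no objective. They prove that alternating projections onto converging sets converge if the limit intersection has an interior point. Their Example 4.4 shows that two touching rectangles, tilted according to a specially designed schedule, can make the iterates oscillate. The tilting in our Lemma 7 is the same mechanism. In the related theory of sweeping processes, inputs of unbounded variation are handled through an interior ball [8] or for boxes [9].

Our results go beyond these in both directions. For convergence, we need no interior point, and we allow errors that are not square summable and belief paths of infinite length. The main step is a pathwise bound on the 2-variation of the decisions in terms of that of the beliefs. For nonconvergence, we need no designed schedule: ordinary Gaussian learning noise defeats every objective on every nontransversal family of sets. The two directions meet in a necessary and sufficient condition (Proposition 5).

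Section II states the problem, and Section III gives the algorithm and assumptions. Section IV derives pathwise relations. Sections V and VI establish convergence and nonconvergence, and Section VII concludes.

## II. Problem Formulation and Motivation

Agents $i=1,\dots,m$ communicate over undirected graphs $\mathcal G^k$ and wish to solve

$$
\min_{x\in X} f(x),\qquad f(x)=\sum_{i=1}^m f_i(x,\theta^*),\qquad X=\bigcap_{i=1}^m X_i(\theta^*)\subset\mathbb R^n,
$$

where $\theta^*$ minimizes a learning metric $h$ over $\Theta\subseteq\mathbb R^p$. We write $X^*$ for the solution set and $f^*$ for the optimal value.

(i) **Local information.** Agent $i$ can sample gradients of $f_i$ and $h$, and can project onto $X_i(\theta)$ for any given $\theta$.

(ii) **Constraint misspecification.** No agent knows $\theta^*$, so no agent knows its own true set. The model of [1] is the case of constant maps $X_i(\cdot)$.

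**A sequential approach:** Learning first and optimizing afterwards may fail to give even an approximate solution. Suppose two agents estimate the same segment in the plane. Their estimates typically cross in one point or miss each other, however accurate they are.

**Motivating applications:** The storage efficiencies used as motivation in [1] are naturally coefficients of charge-balance equations, and hence of constraints with empty interior. Another example is a team of robots, each of which calibrates a common coordinate frame from its own measurements.

## III. Assumptions and Algorithm

For $k\ge1$, agent $i$ performs the updates

$$
\begin{aligned}
v_i^k&=\textstyle\sum_j A_{ij}(k)\,x_j^k,\qquad g_i^k=\nabla_x f_i(v_i^k,\theta_i^k)+w_i^k,\\
x_i^{k+1}&=\Pi_{X_i(\theta_i^k)}\big(v_i^k-\alpha_k g_i^k\big),\\
\theta_i^{k+1}&=\Pi_\Theta\big(\vartheta_i^k-\gamma_k(\nabla h(\vartheta_i^k)+\beta_i^k)\big).
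\end{aligned}
$$

Under **private learning**, which is the rule of [1], $\vartheta_i^k=\theta_i^k$. Under **shared learning**, $\vartheta_i^k=\sum_jA_{ij}(k)\theta_j^k$. The following assumptions hold throughout.

**Assumption 1 (Network).** Each $\mathcal G^k$ is connected and each $A(k)$ is deterministic and doubly stochastic. For some $\eta>0$, $A_{ij}(k)\ge\eta$ if $i=j$ or $\{i,j\}$ is an edge, and $A_{ij}(k)=0$ otherwise.

**Assumption 2 (Errors).** The iterates are adapted to a filtration $\{\mathcal F_k\}$. The errors $w_i^k,\beta_i^k$ are $\mathcal F_{k+1}$-measurable. Given $\mathcal F_k$, they have mean zero and second moments bounded by a constant. Also $\mathbb E\|\theta_i^1\|^2<\infty$.

**Assumption 3 (Sets).** The set $\Theta$ is closed and convex, and $X\neq\emptyset$. The sets $X_i(\theta)$ are nonempty, compact and convex, and are $L$-Lipschitz in $\theta$ for the Hausdorff distance. These sets and the points $x_i^1$ lie in a fixed closed ball $\mathbb B$ of diameter $D$.

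**Assumption 4 (Functions).** Each $f_i(\cdot,\theta)$ is convex and continuously differentiable, and $\nabla_xf_i(x,\cdot)$ is Lipschitz uniformly in $x\in\mathbb B$. On $\Theta$, the function $h$ is $\kappa$-strongly convex with a Lipschitz gradient.

We call the sets $K_i=X_i(\theta^*)$ **transversal** if, for $x\in X$,

$$
b_i\in N_{K_i}(x)\ \text{ for all } i,\quad \sum_i b_i=0\qquad\Longrightarrow\qquad b_1=\dots=b_m=0,
$$

where $N$ denotes the normal cone. The choice of $x$ is immaterial. Indeed, for such $b_i$ and any $y\in X$, the numbers $\langle b_i,y-x\rangle$ are nonpositive and sum to zero. Therefore

$$
b_i\perp X-X\qquad\text{and}\qquad b_i\in N_{K_i}(y)\quad\text{for all }y\in X. \tag{1}
$$

Transversality holds if $X$ has an interior point, or more generally if a point of one set is interior to all the others. It fails whenever two agents impose the same equality constraint.

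## IV. Basic Properties of the Algorithm

Bold letters stack the agents' vectors, and $[z]=(z,\dots,z)$. We write $\bar x$ for the mean of the components of $\mathbf x$, and $\operatorname{dis}(\mathbf x)=\|\mathbf x-[\bar x]\|$. For a belief profile $\mathbf u\in\Theta^m$, put

$$
\mathbf X(\mathbf u)=\prod_iX_i(u_i),\qquad Y(\mathbf u)=\bigcap_iX_i(u_i),\qquad \phi(z,\mathbf u)=\operatorname{dist}([z],\mathbf X(\mathbf u)).
$$

Both $\mathbf X$ and $\phi$ are $L$-Lipschitz in $\mathbf u$. We also set

$$
\epsilon_k=\|\boldsymbol\theta^k-[\theta^*]\|,\qquad G_k=\|\mathbf g^k\|,\qquad \rho_k^2=\operatorname{dis}(\mathbf x^k)^2+\phi(\bar x^k,\boldsymbol\theta^k)^2 .
$$

For an integer interval $I=[k,l]$ with $k<l$, the symbol $\sum_I$ means $\sum_{j=k}^{l-1}$. The letters $C$ and $c$ denote positive deterministic constants that may change from line to line. The results of this section hold on every sample path.

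### A. Iterate Relations

Let $\mu=\eta^2/(6m^2)$. The variance identity for convex combinations [1, Lemma 1] shows that averaging reduces $\|\mathbf x-[z]\|^2$ by at least $\eta^2\sum_{\text{edges}}\|x_i-x_j\|^2$. By connectivity, this sum over edges is at least $\max_{i,j}\|x_i-x_j\|^2/m\ge\operatorname{dis}(\mathbf x)^2/m^2$. Hence

$$
\|A(k)\mathbf x-[z]\|^2\le\|\mathbf x-[z]\|^2-6\mu\operatorname{dis}(\mathbf x)^2 . \tag{2}
$$

The first lemma shows that an infeasible comparison point costs only the square of its infeasibility.

**Lemma 1.** *Let $R_k(z)=-\mu\rho_k^2-2\alpha_k\langle\mathbf g^k,\mathbf v^k-[z]\rangle+2\alpha_k^2G_k^2$. For all $z\in\mathbb R^n$,*

$$
\|\mathbf x^{k+1}-[z]\|^2\le\|\mathbf x^k-[z]\|^2+R_k(z)+2\phi(z,\boldsymbol\theta^k)^2 .
$$

*Proof.* Let $\mathbf y=\mathbf v^k-\alpha_k\mathbf g^k$ and $\mathbf p=\mathbf y-\mathbf x^{k+1}$. Since $\mathbf p$ is normal to $\mathbf X(\boldsymbol\theta^k)$ at $\mathbf x^{k+1}$, we have $\langle\mathbf p,[z]-\mathbf x^{k+1}\rangle\le\|\mathbf p\|\,\phi(z,\boldsymbol\theta^k)$. Thus

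$$
\begin{aligned}
\|\mathbf x^{k+1}-[z]\|^2&=\|\mathbf y-[z]\|^2-\|\mathbf p\|^2+2\langle\mathbf p,[z]-\mathbf x^{k+1}\rangle\\
&\le\|\mathbf y-[z]\|^2-\tfrac12\|\mathbf p\|^2+2\phi(z,\boldsymbol\theta^k)^2 .
\end{aligned}
$$

Also $\phi(\bar x^k,\boldsymbol\theta^k)\le\|[\bar x^k]-\mathbf x^{k+1}\|\le\operatorname{dis}(\mathbf x^k)+\alpha_kG_k+\|\mathbf p\|$, which gives

$$
\mu\rho_k^2\le6\mu\operatorname{dis}(\mathbf x^k)^2+\alpha_k^2G_k^2+\tfrac12\|\mathbf p\|^2 .
$$

Expanding $\|\mathbf y-[z]\|^2$ and applying (2) completes the proof. ∎

### B. Beliefs and the Intersection of the Sets

Call a closed convex set $U\subseteq\Theta^m$ containing $[\theta^*]$ **regular** if $Y(\mathbf u)\ne\emptyset$ and

$$
\operatorname{dist}(z,Y(\mathbf u))\le C\phi(z,\mathbf u)\qquad\text{for all }z\in\mathbb B,\ \mathbf u\in U. \tag{3}
$$

The next lemma follows Robinson's stability argument [10].

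**Lemma 2.** *If the true sets are transversal, then the intersection of $\Theta^m$ with a small closed ball around $[\theta^*]$ is regular.*

*Proof.* The set $M(\mathbf u)=\mathbf X(\mathbf u)-\{[z]:z\in\mathbb R^n\}$ is closed and convex, and $0\in M([\theta^*])$. A nonzero normal to $M([\theta^*])$ at $0$ would violate transversality. So $M([\theta^*])$ contains a ball of some radius $2\delta$ around $0$. Comparing support functions, $M(\mathbf u)$ contains the ball of radius $\delta$ whenever $L\|\mathbf u-[\theta^*]\|\le\delta$.

Fix such a $\mathbf u$ and $z\in\mathbb B$ with $\phi=\phi(z,\mathbf u)>0$. Choose $[z]+\mathbf e\in\mathbf X(\mathbf u)$ with $\|\mathbf e\|=\phi$, and choose $z'$ with $[z']-\delta\mathbf e/\phi\in\mathbf X(\mathbf u)$. Combining these points with weights $1-t$ and $t=\phi/(\phi+\delta)$ cancels $\mathbf e$. Thus $(1-t)z+tz'\in Y(\mathbf u)$, and this point is within $\phi(D+\delta)/\delta$ of $z$. ∎

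**Lemma 3.** *Let $U$ be regular. Then $Y$ is Lipschitz on $U$. For every $\mathbf u_0\in U$ and $z\in Y(\mathbf u_0)$, there is a map $s$ on $U$ with $s(\mathbf u)\in Y(\mathbf u)$ and $s(\mathbf u_0)=z$, whose Lipschitz constant is bounded independently of $\mathbf u_0$ and $z$.*

*Proof.* The first claim follows from (3). For the second, let $s(\mathbf u)$ be the Steiner point of $Y(\mathbf u)\cap B(z,2\operatorname{dist}(z,Y(\mathbf u)))$, where $B$ denotes a closed ball. On nonempty compact convex subsets of $\mathbb R^n$, this truncation is $5$-Lipschitz, and the Steiner point is an $n$-Lipschitz selection [11, §9.4]. ∎

### C. Variation of the Decisions

Fix a regular set $U$ and define

$$
\mathbf u^k=\Pi_U(\boldsymbol\theta^k),\qquad d_k=\|\boldsymbol\theta^k-\mathbf u^k\|,\qquad r_k=\min_{z\in Y(\mathbf u^k)}\|\mathbf x^k-[z]\| .
$$

The 2-variation $V_I(\mathbf x)$ of a sequence on $I=[k,l]$ is the maximum of $(\sum_i\|\mathbf x^{t_{i+1}}-\mathbf x^{t_i}\|^2)^{1/2}$ over integer partitions $k=t_0<\dots<t_q=l$.

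**Lemma 4.** *Let $I=[k,l]$ and $\Lambda\ge1+\log(l-k)$.*

*(a) For any selection $s$ from Lemma 3, with $s^j=s(\mathbf u^j)$, and any $z$,*

$$
\|\mathbf x^l-[z]\|^2\le\|\mathbf x^k-[z]\|^2+\sum_I\big(R_j(s^j)+2L^2d_j^2\big)+C\big(\|s^k-z\|+\Lambda V_I(\boldsymbol\theta)\big)V_I(\mathbf x).
$$

*(b) We have $V_I(\mathbf x)\le CQ_I$, where*

$$
Q_I^2=\Big(\sum_I\alpha_jG_j\Big)^2+\Lambda^2V_I(\boldsymbol\theta)^2+\sum_I(r_j^2+d_j^2).
$$

*(c) We have $r_{k+1}^2\le(1-c)r_k^2+C\big(\alpha_k^2G_k^2+d_k^2+\|\boldsymbol\theta^{k+1}-\boldsymbol\theta^k\|^2\big)$.*

*Proof.* (a) Apply Lemma 1 at $s^j$, for which $\phi(s^j,\boldsymbol\theta^j)\le Ld_j$. Changing the center from $s^j$ to $z$ adds $2\langle[s^j-z],\mathbf x^{j+1}-\mathbf x^j\rangle$ to the increment of the squared distance. Since $V_I([s])\le CV_I(\boldsymbol\theta)$, it suffices to show that

$$
\Big|\sum_I\langle[s^j-s^k],\mathbf x^{j+1}-\mathbf x^j\rangle\Big|\le\Lambda V_I([s])V_I(\mathbf x).
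$$

We use Young's point-removal argument [12]. Form the analogous sum for an arbitrary partition of $I$. Deleting an interior point $t_i$ changes it by $\langle[s^{t_i}-s^{t_{i-1}}],\mathbf x^{t_{i+1}}-\mathbf x^{t_i}\rangle$. If there are $q$ interior points, Cauchy–Schwarz shows that one of these changes has size at most $V_I([s])V_I(\mathbf x)/q$. Delete such points until none is left. The final sum is zero, and $\sum_{q<l-k}1/q\le\Lambda$.

(b) Choose $s$ so that $s^k$ attains the minimum defining $r_k$, and take $z=s^k$. By (2),

$$
\|\mathbf v^j-[s^j]\|\le\|\mathbf x^j-[s^j]\|\le V_I(\mathbf x)+r_k+CV_I(\boldsymbol\theta).
$$

Part (a) then gives $\|\mathbf x^l-\mathbf x^k\|^2\le C(Q_I^2+Q_IV_I(\mathbf x))$. The same inequality holds on every subinterval of $I$, with the same $\Lambda$. Both $Q^2$ and $V^2$ are superadditive. Summing over an optimal partition and using Cauchy–Schwarz yields $V_I(\mathbf x)^2\le C(Q_I^2+Q_IV_I(\mathbf x))$, which proves (b).

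(c) By (3), $r_k\le C(\rho_k+d_k)$, so $\mu\rho_k^2\ge3cr_k^2-Cd_k^2$ for a small $c$. Let $z$ attain $r_k$. Lemma 1 and the bound $2\alpha_kG_kr_k\le cr_k^2+C\alpha_k^2G_k^2$ give

$$
\|\mathbf x^{k+1}-[z]\|^2\le(1-2c)r_k^2+C(\alpha_k^2G_k^2+d_k^2).
$$

Since $Y$ is Lipschitz, $r_{k+1}\le\|\mathbf x^{k+1}-[z]\|+C\|\boldsymbol\theta^{k+1}-\boldsymbol\theta^k\|$. Squaring this and using $(1+c)(1-2c)\le1-c$ proves (c). ∎

## V. Almost Sure Convergence

From now on we also impose the following.

**Assumption 5 (Stepsizes).** We have $\gamma_k=\gamma_1k^{-a}$ with $\gamma_1>0$ and $\frac12<a<1$. The $\alpha_k>0$ are deterministic, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

**Example for the stepsizes:** In [1] it is further required that $\sum\alpha_k^{2-\tau}<\infty$ and $\alpha_k^\tau/\gamma_k\to0$ for some $\tau\in(0,2)$. The example given there is $\gamma_k=k^{-0.51}$, $\alpha_k=k^{-0.9}$. These requirements force $\tau<1$, and hence $\alpha_k=o(\gamma_k)$. They also imply

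$$
\sum_k\alpha_k\sqrt{\gamma_k}\,\log^3k<\infty, \tag{4}
$$

because the summand is at most $\alpha_k^{2-\tau}+\alpha_k^\tau\gamma_k\log^6k$.

We divide time into blocks whose length matches the memory of the learner. Set $k_1=1$, $N_\nu=\lceil k_\nu^a\rceil$, $k_{\nu+1}=k_\nu+N_\nu$ and $J_\nu=[k_\nu,k_{\nu+1}]$. Then $k_\nu\asymp\nu^{1/(1-a)}$, and $N_\nu\gamma_j\to\gamma_1$ uniformly for $j\in J_\nu$. Define

$$
\sigma_\nu=\epsilon_{k_\nu}+(1+\log N_\nu)V_{J_\nu}(\boldsymbol\theta),
$$

so that $\epsilon_j\le\sigma_\nu$ on $J_\nu$. We call the learning noise **sub-Gaussian** if $\mathbb E[\exp(\|\boldsymbol\beta^k\|^2/C)\mid\mathcal F_k]\le2$ for some $C$ and all $k$.

**Proposition 1 (Behavior of the beliefs).** *Under either learning rule:*

*(a) $\mathbb E\epsilon_k^2\le C\gamma_k$ and $\mathbb E\|\boldsymbol\theta^{k+1}-\boldsymbol\theta^k\|^2\le C\gamma_k^2$. Under shared learning, also $\mathbb E\operatorname{dis}(\boldsymbol\theta^k)^2\le C\gamma_k^2$.*

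*(b) $\mathbb E\sigma_\nu^2\le C\gamma_{k_\nu}\log^5(k_\nu+1)$. Almost surely, $\sum_\nu\sigma_\nu^2<\infty$ and $\epsilon_k\to0$.*

*(c) If the learning noise is sub-Gaussian, then $\epsilon_k^2=O(\gamma_k\log k)$ almost surely.*

*Proof.* (a) Put $H(\mathbf u)=\sum_ih(u_i)$ and

$$
\mathbf e^k=\boldsymbol\vartheta^k-[\theta^*]-\gamma_k\big(\nabla H(\boldsymbol\vartheta^k)-\nabla H([\theta^*])\big).
$$

Nonexpansiveness of the projection gives $\epsilon_{k+1}\le\|\mathbf e^k-\gamma_k\boldsymbol\beta^k\|$. Assumption 4 gives $\|\mathbf e^k\|^2\le(1-2\kappa\gamma_k+C\gamma_k^2)\epsilon_k^2$. Since $\gamma_k/\gamma_{k+1}=1+o(\gamma_k)$, the variables $Z_k=\epsilon_k^2/\gamma_k$ satisfy, for large $k$,

$$
Z_{k+1}\le(1-\kappa\gamma_k)Z_k+\frac{\gamma_k}{\gamma_{k+1}}\big(\gamma_k\|\boldsymbol\beta^k\|^2-2\langle\mathbf e^k,\boldsymbol\beta^k\rangle\big). \tag{5}
$$

Hence $\mathbb EZ_k$ is bounded, and consequently $\mathbb E\|\boldsymbol\theta^{k+1}-\boldsymbol\vartheta^k\|^2\le C\gamma_k^2$. Under shared learning, (2) gives

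$$
\operatorname{dis}(\boldsymbol\theta^{k+1})\le\sqrt{1-6\mu}\,\operatorname{dis}(\boldsymbol\theta^k)+\|\boldsymbol\theta^{k+1}-\boldsymbol\vartheta^k\|,\qquad\|\boldsymbol\vartheta^k-\boldsymbol\theta^k\|\le2\operatorname{dis}(\boldsymbol\theta^k).
$$

Taking $L^2$ norms proves the remaining claims.

(b) Since $\nabla h(\theta^*)$ need not vanish, we bound increments by the suffix-averaging device of Shamir and Zhang [13]. Let $\mathbf z^k=\boldsymbol\theta^k$ under private learning and $\mathbf z^k=[\bar\theta^k]$ under shared learning. Put $q_k=\gamma_k\big(\mathbb EH(\mathbf z^k)-H([\theta^*])\big)\ge0$.

For $j\ge k$ and $\mathbf z\in\{\mathbf z^k,[\theta^*]\}$, we have $\|\boldsymbol\vartheta^j-\mathbf z\|\le\|\boldsymbol\theta^j-\mathbf z\|$ and $H(\boldsymbol\vartheta^j)\ge H(\mathbf z^j)$. Convexity therefore gives

$$
\mathbb E\|\boldsymbol\theta^{j+1}-\mathbf z\|^2\le\mathbb E\|\boldsymbol\theta^j-\mathbf z\|^2-2\gamma_j\mathbb E[H(\mathbf z^j)-H(\mathbf z)]+C\gamma_j^2 .
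$$

Sum over $I=[k,l]$ for each choice of $\mathbf z$, using (a) and $\gamma_j\le\gamma_k$:

$$
\mathbb E\|\boldsymbol\theta^l-\mathbf z^k\|^2\le C(l-k)\gamma_k^2+2\sum_I(q_k-q_j),\qquad\sum_Iq_j\le C\gamma_k+C(l-k)\gamma_k^2. \tag{6}
$$

Fix $t$. For $i\le\lceil t/2\rceil$, let $\bar q_i$ be the mean of $q_{t-i+1},\dots,q_t$. The first inequality in (6) gives $\bar q_i-q_{t-i+1}\le C\gamma_t^2$, so $\bar q_{i-1}\le\bar q_i+C\gamma_t^2/(i-1)$ for $i\geq2$. The second gives $\bar q_{\lceil t/2\rceil}\le C\gamma_t^2$. Thus $q_t=\bar q_1\le C\gamma_t^2\log(t+1)$. Returning to (6),

$$
\mathbb E\|\boldsymbol\theta^l-\boldsymbol\theta^k\|^2\le C(l-k)\gamma_k^2\log(k+1).
$$

We now use the dyadic decomposition of Rademacher and Menshov. Every subinterval of $J_\nu$ splits into at most $2(1+\log_2N_\nu)$ dyadic intervals, and different members of a partition use different ones. So $V_{J_\nu}(\boldsymbol\theta)^2$ is at most this factor times the sum of squared increments over all dyadic subintervals of $J_\nu$. There are at most $1+\log_2N_\nu$ levels, and each contributes at most $CN_\nu\gamma_{k_\nu}^2\log(k_\nu+1)$ in expectation. This proves the bound on $\mathbb E\sigma_\nu^2$. Its sum over $\nu$ is at most $C\sum_k\gamma_k^2\log^5(k+1)<\infty$.

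(c) Conditionally on $\mathcal F_k$, centered sub-Gaussian noise satisfies $\mathbb Ee^{\langle\mathbf e,\boldsymbol\beta^k\rangle}\le e^{C\|\mathbf e\|^2}$ for all $\mathbf e$, and $\mathbb Ee^{t\|\boldsymbol\beta^k\|^2}\le e^{Ct}$ for small $t>0$. Also $\|\mathbf e^k\|^2\le\gamma_kZ_k$ for large $k$. By (5) and Cauchy–Schwarz, for a small fixed $t$ and all $k\ge k_0$,

$$
\mathbb E[e^{tZ_{k+1}}\mid\mathcal F_k]\le\exp\big(t(1-\kappa\gamma_k/2)Z_k+C\gamma_k\big).
$$

By Jensen's inequality, $\ell_k=\log\mathbb E[e^{tZ_k}\mid\mathcal F_{k_0}]$ satisfies $\ell_{k+1}\le(1-\kappa\gamma_k/2)\ell_k+C\gamma_k$, so it is almost surely bounded. Markov's inequality and Borel–Cantelli, applied conditionally on $\mathcal F_{k_0}$, give $Z_k=O(\log k)$. ∎

We turn to the decisions. Define

$$
\Psi_j(z)=\tfrac\mu2\rho_j^2+2\alpha_j\big(f(\bar x^j)-f(z)\big).
$$

In a relation on $I=[k,l]$, the symbol $o(1)$ denotes a path-dependent quantity that tends to zero as $k\to\infty$, *uniformly in $l>k$ and $z\in\mathbb B$*.

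**Lemma 5.** *Almost surely, $\sum_I\alpha_jG_j\le C\sum_I\alpha_j+o(1)$ and*

$$
\sum_IR_j(z)\le-\sum_I\Psi_j(z)+C\sum_I\alpha_j\epsilon_j+o(1), \tag{7}
$$

$$
\|\mathbf x^l-[z]\|^2+\sum_I\Psi_j(z)\le\|\mathbf x^k-[z]\|^2+\sum_I\big(2\phi(z,\boldsymbol\theta^j)^2+C\alpha_j\epsilon_j\big)+o(1). \tag{8}
$$

*Moreover, $\operatorname{dist}(\mathbf x^k,[X])\to0$ almost surely, where $[X]=\{[z]:z\in X\}$.*

*Proof.* We have $G_j\le C(1+\epsilon_j)+\|\mathbf w^j\|$. Hence $\mathbb EG_j^2\le C$, and $\sum\alpha_j^2G_j^2<\infty$ almost surely. The series

$$
\sum\alpha_j\mathbf w^j,\qquad\sum\alpha_j\langle\mathbf w^j,\mathbf v^j\rangle,\qquad\sum\alpha_j\big(\|\mathbf w^j\|-\mathbb E[\|\mathbf w^j\|\mid\mathcal F_j]\big)
$$

are $L^2$-bounded martingales, so they converge. This proves the first claim and shows that $\sum_I\alpha_j\langle\mathbf w^j,\mathbf v^j-[z]\rangle=o(1)$. By Assumption 4,

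$$
\langle\mathbf g^j-\mathbf w^j,\mathbf v^j-[z]\rangle\ge f(\bar x^j)-f(z)-C(\rho_j+\epsilon_j).
$$

Using $C\alpha_j\rho_j\le\frac\mu2\rho_j^2+C'\alpha_j^2$, we obtain (7). Lemma 1 then gives (8).

Let $F_k=\operatorname{dist}(\mathbf x^k,[X])$. Relation (8) with $l=k+1$ gives $F_{k+1}^2\le F_k^2-\frac\mu2\rho_k^2+o(1)$. Since $\epsilon_k\to0$, compactness shows that $F_k\to0$ along any subsequence on which $\rho_k\to0$. So for any $\varepsilon>0$ and large $k$, the value $F_k^2$ drops by a fixed amount when $F_k\ge\varepsilon$, and otherwise rises by at most $o(1)$. Hence $\limsup F_k\le\varepsilon$. ∎

The agents therefore always learn $\theta^*$, reach consensus and become feasible. Only optimality is at stake.

**Lemma 6.** *Suppose that on a sample path $\epsilon_k\to0$, and that for some $\zeta_k\to0$, all $I=[k,l]$ and all $x^*\in X^*$,*

$$
\|\mathbf x^l-[x^*]\|^2+\sum_I\Psi_j(x^*)\le\|\mathbf x^k-[x^*]\|^2+\zeta_k\Big(1+\sum_I\alpha_j\Big). \tag{9}
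$$

*Then $D_k=\operatorname{dist}(\mathbf x^k,[X^*])\to0$.*

*Proof.* The value $\Psi_j=\Psi_j(x^*)$ does not depend on $x^*$. Fix $\varepsilon>0$. There is a $\delta>0$ such that $\Psi_j\ge\delta\alpha_j$ for all large $j$ with $D_j\ge\varepsilon$. Otherwise, along a subsequence with $D_j\ge\varepsilon$, we would have $\rho_j\to0$ and $\limsup f(\bar x^j)\le f^*$. That subsequence would have a cluster point in $[X^*]$, which is impossible.

Since $\sum\alpha_j=\infty$, relation (9) forces $D_k<\varepsilon$ infinitely often. For a large $l$, take the last such $k<l$. Then (9) gives $D_l^2\le\varepsilon^2+C\alpha_k+\zeta_k(1+\alpha_k)$. Thus $\limsup D_l\le\varepsilon$. ∎

**Proposition 2 (Convergence for any stepsize ratio).** *Suppose that either*

*(a) the true sets are transversal, under either learning rule; or*

*(b) learning is shared, and $\{[\theta]:\theta\in\Theta,\ \|\theta-\theta^*\|\le\delta\}$ is regular for some $\delta>0$.*

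*Then $\operatorname{dist}(\mathbf x^k,[X^*])\to0$ almost surely. If (4) also holds, all agents converge almost surely to the same random point of $X^*$.*

*Proof.* In case (a), take $U$ from Lemma 2, so that $d_k=0$ eventually. In case (b), take the given set, so that $d_k=\operatorname{dis}(\boldsymbol\theta^k)$ eventually. In both cases, Proposition 1 and Lemma 4(c) give $\sum(d_k^2+r_k^2)<\infty$ almost surely.

For $x^*\in X^*$, choose a selection with $s([\theta^*])=x^*$. On an interval $I\subseteq J_\nu$ we have $\|s^j-x^*\|\le C\sigma_\nu$, so $R_j(s^j)\le R_j(x^*)+C\alpha_jG_j\sigma_\nu$. Apply Lemma 4(a) with $z=x^*$ and $\Lambda=1+\log N_\nu$. By Lemma 4(b), its last term is at most

$$
C\sigma_\nu Q_I\le C\Big(\sigma_\nu\sum_I\alpha_jG_j+\sigma_\nu^2+\sum_I(r_j^2+d_j^2)\Big).
$$

Now split an arbitrary interval $I=[k,l]$ at the block boundaries and add these estimates. The terms $\sigma_\nu^2$, $r_j^2$ and $d_j^2$ contribute tails of convergent series. Let $\nu(j)$ be the block with $k_\nu\le j<k_{\nu+1}$. With (7), we get, uniformly in $x^*$,

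$$
\|\mathbf x^l-[x^*]\|^2+\sum_I\Psi_j(x^*)\le\|\mathbf x^k-[x^*]\|^2+C\sum_I\alpha_j(1+G_j)\sigma_{\nu(j)}+o(1). \tag{10}
$$

Since $\sigma_\nu\to0$, the first claim of Lemma 5 turns (10) into (9). Lemma 6 proves the first assertion.

Under (4), Cauchy–Schwarz and Proposition 1(b) show that $\sum_j\alpha_j(1+G_j)\sigma_{\nu(j)}$ has finite expectation. By (3) at $[\theta^*]$, we have $f(\bar x^j)\ge f^*-C(\rho_j+\epsilon_j)$. Hence $-\Psi_j(x^*)\le C(\alpha_j^2+\alpha_j\epsilon_j)$, which is almost surely summable. Therefore (10) reduces to

$$
\|\mathbf x^l-[x^*]\|^2\le\|\mathbf x^k-[x^*]\|^2+o(1).
$$

Take $[x^*]$ to be a cluster point of $\{\mathbf x^k\}$, and let $k$ run along a subsequence converging to it. ∎

For arbitrary sets, it is enough to compute faster than one learns.

**Proposition 3 (Convergence for arbitrary sets).** *If the learning noise is sub-Gaussian and $\alpha_k/(\gamma_k\log k)\to\infty$, then $\operatorname{dist}(\mathbf x^k,[X^*])\to0$ almost surely under either learning rule.*

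*Proof.* By Proposition 1(c), $\phi(x^*,\boldsymbol\theta^j)^2\le L^2\epsilon_j^2=o(\alpha_j)$. Thus (8) implies (9). ∎

This holds even if the believed sets have empty intersection at every iteration.

## VI. Almost Sure Nonconvergence

Let $K_1,\dots,K_m$ be any compact convex sets that are not transversal and whose intersection $X$ has more than one point. Put $W=\operatorname{span}(X-X)$.

In the **frame model**, the shapes $K_i$ are known, and the agents privately learn only a common rigid motion. The parameter is $\theta=(\Omega,\xi)$, with $\Omega$ a skew-symmetric matrix and $\xi\in\mathbb R^n$, and $\Theta$ is the whole space. We set

$$
X_i(\theta)=e^\Omega K_i+\Pi_{B(0,1)}(\xi),\qquad h(\theta)=\tfrac12\|\theta\|^2,
$$

and take $\boldsymbol\beta^k$ standard Gaussian and independent of $\mathcal F_k$. Then $\theta^*=0$, Assumption 3 holds, and

$$
\boldsymbol\theta^{k+1}=(1-\gamma_k)\boldsymbol\theta^k-\gamma_k\boldsymbol\beta^k .
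$$

The objectives, their gradient noise and the network are arbitrary, subject to Section III.

We first show that a small tilt of one agent's set cuts $X$ along any prescribed hyperplane.

**Lemma 7.** *For each $y\in X$ there is a linear map $P:W\to\Theta^m$ such that, for small $\omega\in W$ and all $z\in\mathbb R^n$,*

$$
\phi(y,P\omega)\le C\|\omega\|^2,\qquad\langle\omega,z-y\rangle\le C\phi(z,P\omega)+C\|\omega\|^2 .
$$

*Proof.* Choose normals $b_i$ with zero sum and, after relabeling and scaling, $\|b_1\|=1$. Let $\Omega=\omega b_1^T-b_1\omega^T$. By (1), $\Omega b_1=\omega$. Let $P\omega$ give agent 1 the belief $(\Omega,-\Omega y)$ and every other agent the belief $0$.

The points of agent 1's set are then

$$
x'=x+\Omega(x-y)+O(\|\omega\|^2),\qquad x\in K_1 .
$$

Taking $x=y$ proves the first inequality. Skew-symmetry and (1) give

$$
\langle b_1+\omega,x'-y\rangle=\langle b_1,x-y\rangle+O(\|\omega\|^2)\le C\|\omega\|^2 .
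$$

Hence $\langle b_1+\omega,z-y\rangle\le C\phi(z,P\omega)+C\|\omega\|^2$. Likewise $\langle b_i,z-y\rangle\le C\phi(z,P\omega)$ for $i\ge2$. Adding these inequalities proves the second claim. ∎

Next we show that the learning noise performs any prescribed sequence of moderate tilts infinitely often. The proof uses the Gaussian shift familiar from functional laws of the iterated logarithm. For $j\in J_\nu$, write $t_j=(j-k_\nu)/N_\nu$.

**Lemma 8.** *There is a $c_0>0$ with the following property. Let $\Phi_\nu:[0,1]\to\Theta^m$ be deterministic, with $\Phi_\nu(0)=0$ and Lipschitz constant at most $c_0\sqrt{\log\nu}$ for large $\nu$. Then almost surely*

$$
\liminf_{\nu\to\infty}\ \max_{j\in J_\nu}\big\|\sqrt{N_\nu}\,\boldsymbol\theta^j-\Phi_\nu(t_j)\big\|<\infty .
$$

*Proof.* Fix a large $\nu$ and write $N=N_\nu$. Let $\boldsymbol\beta$ collect the $N$ noise vectors of the block. It is standard Gaussian and independent of $\mathcal F_{k_\nu}$. We have

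$$
\boldsymbol\theta^j=\Gamma_j\boldsymbol\theta^{k_\nu}+\mathbf q^j(\boldsymbol\beta),\qquad\Gamma_j=\prod_{i=k_\nu}^{j-1}(1-\gamma_i)\in[c,1],
$$

with $\mathbf q^j$ linear. The sequence $\mathbf q^j/\Gamma_j$ is a martingale with second moment at most $C/N$. By Doob's inequality, the symmetric set $\mathcal S=\{\boldsymbol\beta:\max_j\sqrt N\|\mathbf q^j(\boldsymbol\beta)\|\le C_1\}$ has probability at least $\frac12$, for a constant $C_1$ independent of $\nu$.

The deterministic input

$$
\hat{\boldsymbol\beta}^j=-\frac{\Phi_\nu(t_{j+1})-(1-\gamma_j)\Phi_\nu(t_j)}{\gamma_j\sqrt N}
$$

produces $\sqrt N\mathbf q^j(\hat{\boldsymbol\beta})=\Phi_\nu(t_j)$. It satisfies $\|\hat{\boldsymbol\beta}\|^2\le Cc_0^2\log\nu\le\log\nu$ if $c_0$ is small. By the symmetry of $\mathcal S$,

$$
\mathbb P(\boldsymbol\beta\in\hat{\boldsymbol\beta}+\mathcal S)=e^{-\|\hat{\boldsymbol\beta}\|^2/2}\,\mathbb E\big[\mathbf 1_{\mathcal S}(\boldsymbol\beta)\cosh\langle\hat{\boldsymbol\beta},\boldsymbol\beta\rangle\big]\ge\tfrac12\nu^{-1/2}.
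$$

It remains to control the start of the block. By Proposition 1(a) and Fatou's lemma, $\liminf_M\frac1M\sum_{\nu\le M}N_\nu\epsilon_{k_\nu}^2<\infty$ almost surely. So for some random integer $B$ and infinitely many $M$, at least half of the indices $\nu\le M$ satisfy $N_\nu\epsilon_{k_\nu}^2\le B$. For this $B$,

$$
\sum_\nu\nu^{-1/2}\,\mathbf 1\{N_\nu\epsilon_{k_\nu}^2\le B\}=\infty .
$$

By Lévy's conditional Borel–Cantelli lemma, adapted events almost surely occur infinitely often wherever their conditional probabilities have infinite sum. Apply it, for each fixed integer $B$, to the events $\{N_\nu\epsilon_{k_\nu}^2\le B,\ \boldsymbol\beta\in\hat{\boldsymbol\beta}+\mathcal S\}$. On each of them the maximum in the statement is at most $\sqrt B+C_1$. ∎

**Proposition 4 (Failure of private learning).** *In the frame model, the following hold.*

*(a) If $\alpha_k=O(\gamma_k)$, then almost surely the set of cluster points of each sequence $\{x_i^k\}$ is all of $X$.*

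*(b) Let $\lambda=\limsup\alpha_k/(\gamma_k\log k)<\infty$ and $S=\max_{\mathbb B}f-\min_{\mathbb B}f$. For every $y\in X$ and unit vector $\omega\in W$, almost surely*

$$
\liminf_{k\to\infty}\ \langle\omega,\bar x^k-y\rangle_+^2\le C_*S\lambda,
$$

*where $C_*$ does not depend on the objectives. If $\lambda=0$, then $\limsup_kf(x_i^k)=\max_Xf$ almost surely.*

*Proof.* Fix $y\in X$. We will choose paths $\psi_\nu:[0,1]\to W$ such that $\Phi_\nu=P\psi_\nu$ satisfies the hypotheses of Lemma 8. Work on a sample path, along an infinite sequence of blocks on which the maximum in that lemma is bounded.

Write $N=N_\nu$ and $\omega_j=\psi_\nu(t_j)/\sqrt N$. Both $\|\boldsymbol\theta^j-P\omega_j\|$ and $\|\omega_j\|^2$ are $O(N^{-1/2})$. Lemma 7 therefore gives

$$
\phi(y,\boldsymbol\theta^j)=O(N^{-1/2}),\qquad\langle\omega_j,\bar x^j-y\rangle_+\le C\rho_j+O(N^{-1/2}).
$$

Relation (8) with $z=y$ yields $\frac\mu2\sum_{J_\nu}\rho_j^2\le O(1)+(2S+o(1))\sum_{J_\nu}\alpha_j$. Consequently

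$$
\frac1N\sum_{J_\nu}\langle\psi_\nu(t_j),\bar x^j-y\rangle_+^2\le O(1)+(C_2S+o(1))\sum_{J_\nu}\alpha_j, \tag{11}
$$

with $C_2$ independent of the objectives.

(a) Let $e_1,\dots,e_q$ be an orthonormal basis of $W$, and set $\psi(t)=\sum_{\ell=1}^q\sin(2\pi\ell t)e_\ell$. This function is odd and $1$-periodic, so

$$
\int_0^1\langle\psi(t),z\rangle_+^2\,dt=\tfrac14\|z\|^2\qquad\text{for }z\in W. \tag{12}
$$

For large $\nu$, choose $\psi_\nu(t)=M^{1/4}\psi(Mt)$ with $M=\lceil\log\log\nu\rceil$. Its Lipschitz constant is $o(\sqrt{\log\nu})$. Since $\sum_{J_\nu}\alpha_j=O(1)$, relation (11) gives

$$
\frac1N\sum_{J_\nu}\langle\psi(Mt_j),\bar x^j-y\rangle_+^2=O(M^{-1/2}). \tag{13}
$$

Divide the block into the $M$ periods of $\psi(Mt)$. Within one period, $\sum\alpha_j=O(1/M)$ and $\sum\epsilon_j^2=O(M^{-1/2})$. By Lemma 5, the first iterate of period $\ell$ is within $o(1)$ of $[z_\ell]$ for some $z_\ell\in X$. Apply (8) with $z=z_\ell$, using $\phi(z_\ell,\boldsymbol\theta^j)\le L\epsilon_j$ and $\Psi_j\ge-2S\alpha_j$. It shows that all iterates of the period are within $o(1)$ of $[z_\ell]$, uniformly in $\ell$.

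Since $N/M\to\infty$, each period contributes a Riemann sum for (12). The left side of (13) thus equals

$$
\frac1{4M}\sum_{\ell=1}^M\|z_\ell-y\|^2+o(1).
$$

Hence $\min_\ell\|z_\ell-y\|\to0$, and $y$ is almost surely a cluster point of every agent's sequence. Apply this to a countable dense subset of $X$. Cluster sets are closed, and Lemma 5 excludes cluster points outside $X$.

(b) Choose $\psi_\nu(t)=c_1\sqrt{\log\nu}\;t\,\omega$, with $c_1$ small enough for Lemma 8. We have $\frac1N\sum_{J_\nu}t_j^2\to\frac13$ and

$$
\sum_{J_\nu}\alpha_j\le\Big(\frac{\gamma_1\lambda}{1-a}+o(1)\Big)\log\nu .
$$

Dividing (11) by $\log\nu$ proves the first claim.

If $\lambda=0$, let $y$ maximize $f$ on $X$ and put $g=\Pi_W\nabla f(y)$. Convexity and Lemma 5 give $f(\bar x^k)\ge f(y)+\langle g,\bar x^k-y\rangle-o(1)$. If $g\ne0$, apply the first claim with $\omega=-g/\|g\|$. In either case $\limsup f(\bar x^k)\ge f(y)$, and Lemma 5 completes the proof. ∎

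We can now combine the two directions.

**Proposition 5 (Exact condition).** *Fix a network and stepsizes satisfying Assumptions 1 and 5, and suppose that*

$$
\lambda=\lim_{k\to\infty}\frac{\alpha_k}{\gamma_k\log k}\in[0,\infty]
$$

*exists. Let $K_1,\dots,K_m$ be compact convex sets with more than one common point. The following are equivalent.*

*(a) Under private learning, $\operatorname{dist}(x_i^k,X^*)\to0$ almost surely for all $i$, in every instance of Section III with $X_i(\theta^*)=K_i$ and sub-Gaussian learning noise.*

*(b) The sets $K_i$ are transversal, or $\lambda=\infty$.*

*Proof.* Propositions 2 and 3 show that (b) implies (a). If (b) fails, use the frame model. Fix a unit vector $\omega\in W$ and a minimizer $y$ of $\langle\omega,\cdot\rangle$ on $X$. Then $\delta=\max_{x\in X}\langle\omega,x-y\rangle>0$.

Take $f_i(x,\theta)=-\varepsilon\langle\omega,x\rangle$ with $\varepsilon>0$, so that $S=m\varepsilon D$. Statement (a) would force $\langle\omega,\bar x^k-y\rangle\to\delta$. This contradicts Proposition 4(b) once $C_*m\varepsilon D\lambda<\delta^2$. ∎

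**Special cases:**

(i) **The stepsizes of [1].** For the learning stepsizes considered here, every choice admitted in [1] satisfies both (4) and $\alpha_k=O(\gamma_k)$. Proposition 2 therefore extends the convergence theorem of [1] to misspecified sets, with transversality in place of an interior point and with the same moment conditions. Proposition 4(a) shows that transversality cannot be weakened for any of those stepsizes, unless $X$ is a single point.

(ii) **Identical sets and polytopes.** The regularity required in Proposition 2(b) is automatic when all the maps $X_i(\cdot)$ coincide. It also holds in the frame model for polytopes, because Hoffman's error bound [14] is invariant under a common rigid motion.

(iii) **Two agents and one segment.** In the frame model, take $K_1=K_2=[-1,1]\times\{0\}$, $f_i(x,\theta)=\|x\|^2$, $\gamma_k=k^{-0.51}$ and $\alpha_k=k^{-0.9}$. Either agent working alone converges to the origin, by Proposition 2 with $m=1$. When they average their decisions, both return arbitrarily close to every point of the segment infinitely often. Convergence is restored if they also average their beliefs, or if they exchange the two exponents.

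## VII. Concluding Remarks

When feasibility sets are learned, correct beliefs, consensus and feasibility in the limit do not imply optimality. Private beliefs differ by about $\sqrt{\gamma_k}$. On nontransversal sets, the projections can turn this difference into a drift of order $\gamma_k$, with recurrent peaks of order $\gamma_k\log k$, which competes with a gradient step of order $\alpha_k$. Larger learning steps, which the theory of misspecified objectives calls for, are then harmful.

The analysis covers power-law learning stepsizes and gives no rates. The negative result concerns every nontransversal family under the frame parametrization. It does not say that every parametrization of such a family fails.
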